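# Sharp Statistical Thresholds for Counting Planted Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when any test, regardless of runtime, can decide whether a Gaussian matrix contains $\ell$ or $\ell'$ planted communities. For sparse communities we find an explicit all-or-nothing threshold. Unlike the low-degree threshold, it depends on $\max\{\ell,\ell'\}$, and below it the trace is an asymptotically optimal statistic. For communities of linear size the threshold is given by a variational problem in two variables. Below it the two laws are contiguous, and we identify their limiting likelihood ratio as a function of unicyclic subgraph counts. Both hypotheses can be far from pure noise, so the usual second moment comparison does not apply. We replace it with a form of small subgraph conditioning based on Fisher information.

## 1 Introduction

High-dimensional inference problems usually have two critical signal strengths. Above the *computational* threshold an efficient algorithm succeeds, and below the *statistical* threshold no procedure does. For detection, where a planted distribution is tested against pure noise, the statistical threshold has been characterized in many models, often together with the best power attainable below it [MNS15, EKJ20, MSS24]. These proofs use the independence of the entries under the null. It makes the likelihood ratio a single average over the planted structure, whose moments can be computed.

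In *planted-vs-planted* testing both hypotheses have latent structure. The basic example is counting communities, introduced by Rush, Skerman, Wein and Yang [RSWY23]. Skeja, Gutiérrez Espinoza, Skerman and Wein [SGSW26] recently located its sharp low-degree threshold and found it to be the same for every pair of counts $\ell\ne\ell'$. Their lower bound concerns polynomials. How much do the data reveal about the number of communities when runtime is unlimited, and is the threshold still independent of the pair?

The difficulty is that the likelihood ratio is now a quotient of two partition functions. When the communities are small, each hypothesis can be compared with pure noise. When they are large, the sum of the entries separates both hypotheses from noise well before they can be separated from each other. We compare the two planted laws directly, and answer the question for the planted submatrix model with both sparse and linear-size communities.

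### 1.1 Main contributions

The $\ell$-planted submatrix model $\mathbb P_\ell$ has independent labels $\Theta_1,\dots,\Theta_n$. Each equals $0$ with probability $1-\rho$ and equals each *color* $c\in[\ell]$ with probability $\rho/\ell$. We observe the symmetric matrix with entries
$$Y_{ij}=\ell\lambda\,\mathbf 1\{\Theta_i=\Theta_j\ne0\}+Z_{ij},\qquad i\le j,$$
where the $Z_{ij}$ are independent standard Gaussians. Throughout, $\ell\neq\ell'$ are fixed positive integers, $L=\max\{\ell,\ell'\}$, and $n\to\infty$.

The least possible sum of the two error probabilities is $1-\mathrm{TV}(\mathbb P_\ell,\mathbb P_{\ell'})$. Thus strong testing is possible when $\mathrm{TV}\to1$, and weak testing is impossible when $\mathrm{TV}\to0$. For $\rho=o(1)$, the low-degree threshold of [SGSW26] is $\lambda=(\rho\sqrt{en})^{-1}$.

#### 1.1.1 Results

**Theorem 1.1 (Sparse communities).** *Fix $\varepsilon\in(0,1)$. Suppose $\rho=o(1)$ and $n\rho=\omega(\log n)$, and set*
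$$\lambda_{\rm stat}=\sqrt{\frac{4\log(1/\rho)}{L\,n\rho}}.$$

*(i) (Lower bound). If $n^{-1}\le\lambda\le(1-\varepsilon)\lambda_{\rm stat}$, then*
$$\mathrm{TV}(\mathbb P_\ell,\mathbb P_{\ell'})=(1+o(1))\,|\ell-\ell'|\,\lambda\rho\sqrt{\frac n{2\pi}}=o(1).$$
*Thresholding the trace of $Y$ attains this value up to a factor $1+o(1)$.*

*(ii) (Upper bound). If $\lambda\ge(1+\varepsilon)\lambda_{\rm stat}$, then $\mathrm{TV}(\mathbb P_\ell,\mathbb P_{\ell'})\to1$.*

So $1$ versus $100$ has the same threshold as $99$ versus $100$, while $1$ versus $2$ needs $\sqrt{50}$ times the signal. In every case $\lambda_{\rm stat}$ is of smaller order than the low-degree threshold.

Now fix $\rho\in(0,1)$ and let $\lambda=\sqrt{s/n}$ with $s>0$ fixed. Choose $v_1,\dots,v_\ell\in\mathbb R^{\ell-1}$ with $\langle v_c,v_{c'}\rangle=\ell\,\mathbf 1\{c=c'\}-1$, and let $v_0=0$. A uniformly random $v_c$, $c\in[\ell]$, has mean zero and identity covariance. Put $\sigma_i=\mathbf 1\{\Theta_i\ne0\}$ and $\xi_i=v_{\Theta_i}$. We write $G$ for an independent standard Gaussian of the appropriate dimension. Define
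$$\phi_\ell(s)=\max_{t,u\ge0}\Big\{\mathrm{KL}\big((\sqrt t\,\sigma_1,\sqrt u\,\xi_1)+G\,\big\|\,G\big)-\frac{t^2+(\ell-1)u^2}{4s}\Big\},$$
$$s_\ell=\inf\{s:\phi_\ell(s)>\phi_1(s)\}.$$
In particular $s_1=\infty$.

Let $\eta_t=\mathbb E[\sigma_1\mid\sqrt t\,\sigma_1+G]$ and $q(t)=\mathbb E\,\eta_t^2$. For $s\le1/q(1)$ the equation $T=s\,q(T)$ has exactly one solution $T=T(s)$ in $[0,1]$ (Section 2.3). We will show that $0<s_\ell\le 1/q(1)$ for $\ell\ge2$.

**Theorem 1.2 (Communities of linear size).** *Fix $\rho\in(0,1)$ and $s>0$, and let $\lambda=\sqrt{s/n}$.*

*(i) (Lower bound). If $s<\min\{s_\ell,s_{\ell'}\}$, then $\mathbb P_\ell$ and $\mathbb P_{\ell'}$ are mutually contiguous. Under $\mathbb P_\ell$,*
$$\log\frac{d\mathbb P_{\ell'}}{d\mathbb P_\ell}\Rightarrow N(-\mathcal V/2,\mathcal V),\qquad \mathcal V=\frac{(\ell-\ell')^2}2\big(T-\log(1-T)\big).$$
*Hence $\mathrm{TV}\to2\Phi(\sqrt{\mathcal V}/2)-1$, where $\Phi$ is the standard normal distribution function. Thresholding a polynomial of bounded degree comes arbitrarily close to this value.*

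*(ii) (Upper bound). If $s>\min\{s_\ell,s_{\ell'}\}$, then $\mathrm{TV}(\mathbb P_\ell,\mathbb P_{\ell'})\to1$.*

Below the threshold, the whole matrix is therefore worth one Gaussian measurement of the number of communities, with variance $2/(T-\log(1-T))$. The proof also interprets $s_\ell$. The overlap matrix between a posterior sample and the truth has asymptotic rank one for $s<s_\ell$, and full rank for almost every $s>s_\ell$.

#### 1.1.2 Framework and proof ideas

We join $\mathbb P_1$ to $\mathbb P_\ell$ by a path that gradually switches on the colors. The lower bounds then take three steps.

First, we show that statistics which capture asymptotically all the Fisher information along a path determine the likelihood ratio between its endpoints. The Fisher information at a point of the path involves only the model at that point. We therefore never need a posterior computed under the wrong hypothesis.

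Second, we express the Fisher information through fourth moments of overlaps between posterior samples, and compute these by the cavity method. This needs only a coarse large deviation bound on the overlap. That bound is where the threshold enters.

Third, we exhibit statistics that capture this information. They are the trace in the sparse case, and cycles decorated with trees in the linear case.

### 1.2 Related Work

**Counting communities.** The lower bounds of [RSWY23, SGSW26] are for low-degree polynomials. We take from [SGSW26] the observation that tree counts have the same mean under both hypotheses while unicyclic counts do not. Jin, Ke, Luo and Wang [JKLW23] determine the order of the signal needed to count communities in degree-corrected block models. Jung, Chung and Lee [JCL20] test the rank of a spike in a regime where both hypotheses are contiguous to noise. We know of no earlier sharp statistical threshold for counting when both hypotheses are strongly distinguishable from noise.

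**Detection and recovery.** Butucea and Ingster [BI13] found the sharp detection boundary for a sparse submatrix, and Lemma 3.1 uses a truncation like theirs. Near $\lambda_{\rm stat}$, comparison with noise can give Theorem 1.1(i) only when $n\rho\ll n^{2/3}$. The value $\lambda_{\rm stat}$ is the recovery threshold [HWX17] for one community of size $n\rho/L$ and mean $L\lambda$. The limiting free energy of finite-rank spiked matrices is due to Lelarge and Miolane [LM19]; see [RMV19] for its matrix form in community detection. It determines log-likelihoods up to $o(n)$, whereas contiguity requires accuracy $O(1)$.

**Methods.** Proposition 2.1 plays the role of small subgraph conditioning [RW94, Jan95]. It is an asymptotic form of the classical principle that a statistic which loses no Fisher information is sufficient. Our cavity computation follows Talagrand [Tal11] and El Alaoui, Krzakala and Jordan [EKJ20], who treat a rank-one spike against noise. Lemma 4.1 adapts the interpolation of El Alaoui and Krzakala [EK18] to matrix overlaps. The tree recursion in Lemma 4.3 is the polynomial form of state evolution [BLM15, MW25]. Its optimality for estimation among polynomials of growing degree was recently proved in [Li26, FJSW26].

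### 1.3 Organization

Section 2 sets up the framework and computes the Fisher information. Sections 3 and 4 prove Theorems 1.1 and 1.2. Three technical lemmas are proved in Appendix A.

## 2 Fisher Information Framework for Planted-vs-Planted Testing

### 2.1 A Criterion for Contiguity

Let $(\mathbb Q_\tau)_{\tau\in[0,1]}$ be laws, depending on $n$, with positive densities $p_\tau$ that are $C^1$ in $\tau$. Write $\mathbb E_\tau$ for expectation, $\mathcal S_\tau=\partial_\tau\log p_\tau$ for the score, and $\mathcal I(\tau)=\mathbb E_\tau\mathcal S_\tau^2$ for the Fisher information. A dot denotes a derivative along a path.

**Proposition 2.1.** *Suppose there is a constant $B_0$ with the following property. For every $\delta>0$ there are statistics $\Lambda_\tau$, $C^1$ in $\tau$ and with $\Lambda_0=0$, such that for large $n$*
$$\sup_\tau\mathbb E_\tau|\mathcal S_\tau-\dot\Lambda_\tau|\le\delta,\qquad\max_{j\in\{0,1\}}\mathbb E_j\sup_\tau|\Lambda_\tau|\le B_0 .$$
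*Then $\mathbb Q_0$ and $\mathbb Q_1$ are mutually contiguous. Moreover $\log(p_1/p_0)-\Lambda_1\to0$ in $\mathbb Q_0$-probability as $n\to\infty$ and then $\delta\to0$.*

*Proof.* Let $\mathcal G=\{\sup_\tau|\Lambda_\tau|\le B\}$, so that $\mathbb Q_j(\mathcal G^c)\le B_0/B$. Since $\partial_\tau(e^{-\Lambda_\tau}p_\tau)=(\mathcal S_\tau-\dot\Lambda_\tau)e^{-\Lambda_\tau}p_\tau$,
$$\int_{\mathcal G}|e^{-\Lambda_1}p_1-p_0|\le e^B\delta .$$
Markov's inequality gives the second claim. The same bound shows, for every event $\mathcal A$ and $j\in\{0,1\}$, that
$$\mathbb Q_j(\mathcal A)\le B_0/B+e^B\mathbb Q_{1-j}(\mathcal A)+e^{2B}\delta .$$
Let $n\to\infty$, then $\delta\to0$, then $B\to\infty$. ∎

### 2.2 Notation

Fix $\ell\ge2$. From now on $\mathbb Q_\tau$ is the law of $Y=X+Z$, where
$$X_{ij}=\lambda\big(\sigma_i\sigma_j+\tau\langle\xi_i,\xi_j\rangle\big).$$
Thus $\mathbb Q_0=\mathbb P_1$ and $\mathbb Q_1=\mathbb P_\ell$. All estimates are uniform in $\tau$. Inner products of $X,Y,Z$ are sums over $i\le j$, and small matrices carry the Frobenius norm.

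Put $\theta_i=(\sigma_i,\xi_i)\in\mathbb R^\ell$, $D_\tau=\mathrm{diag}(1,\sqrt\tau\,\mathrm{Id})$, $\vartheta_i=D_\tau\theta_i$ and $\Pi=\mathrm{diag}(1,0,\dots,0)$. The planted set is $S=\{i:\sigma_i=1\}$.

*Replicas* $\Theta^1,\Theta^2,\dots$ are conditionally independent samples from the posterior, and $\nu$ denotes expectation over the data and the replicas. By Bayes' rule the true labeling may serve as one of the replicas. For $a\ne b$ define
$$J^{ab}=\lambda^2\sum_i\sigma_i^a\sigma_i^b,\quad U^{ab}=\lambda\sum_i\xi_i^a\sigma_i^b,\quad W^{ab}=\lambda\sum_i\xi_i^a(\xi_i^b)^\top,\quad R^{ab}=\lambda^2\sum_i\vartheta_i^a(\vartheta_i^b)^\top .$$
A *color overlap* is an entry of some $U^{ab}$ or $W^{ab}$.

Adding independent noise and rescaling lowers $\lambda$, so $\mathrm{TV}(\mathbb P_\ell,\mathbb P_{\ell'})$ is nondecreasing in $\lambda$.

### 2.3 Two Gaussian Identities

Both identities hold for any prior $\pi$ on a finite set and any observation $Y=X(\Theta)+Z$ with standard Gaussian noise. Let $w_\Theta=\exp(\langle X(\Theta),Y\rangle-\|X(\Theta)\|^2/2)$. Then $\mathcal Z=\sum_\Theta\pi(\Theta)w_\Theta$ is the likelihood ratio with respect to the pure noise law $\mathbb G$.

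**Lemma 2.2.** *Let $X=X_r$ depend on a parameter $r$, with $\Gamma_r^{ab}=\langle X_r(\Theta^a),X_r(\Theta^b)\rangle$ of class $C^1$ in $r$. For a function $f$ of $k$ replicas, $\frac d{dr}\nu_r(f)=\nu_r(f\,\mathcal D_k\dot\Gamma_r)$, where*
$$\mathcal D_k\Gamma=\sum_{a<b\le k}\Gamma^{ab}-(k-1)\sum_{a\le k}\Gamma^{a,k+1}+\binom k2\Gamma^{k+1,k+2}.$$
*The divergence $\mathrm{KL}(Y\|Z)$ has derivative $\frac12\nu_r(\dot\Gamma_r^{12})$.*

*Proof.* Under $\mathbb G$, the vector $(\log w_\Theta)$ is Gaussian with covariance $\Gamma_r$ and mean equal to $-\frac12$ times the diagonal of $\Gamma_r$. Gaussian interpolation gives
$$\frac d{dr}\mathbb E_{\mathbb G}\,g(w)=\frac12\sum_{\Theta,\Theta'}\dot\Gamma_r(\Theta,\Theta')\,\mathbb E_{\mathbb G}\big[w_\Theta w_{\Theta'}\,\partial_\Theta\partial_{\Theta'}g(w)\big].$$
Apply this to $g=\mathcal Z^{1-k}\sum_{\Theta^1,\dots,\Theta^k} f\prod_a\pi(\Theta^a)w_{\Theta^a}$ and to $g=\mathcal Z\log\mathcal Z$. ∎

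For the scalar channel and $f=\sigma^1\sigma^2$, the lemma gives $0\le q'(t)=\mathbb E[\eta_t^2(1-\eta_t)^2]<q(t)$. So $t/q(t)$ has positive derivative on $[0,1]$, and $T(s)$ is its inverse. For $s\le 1/q(1)$, the iterates of $t\mapsto s\,q(t)$ started at $0$ increase to $T(s)$.

**Lemma 2.3.** *With $\alpha^{ab}=\langle\dot X^a,X^b\rangle$,*
$$\mathcal I(\tau)=\nu\big(\langle\dot X^1,\dot X^2\rangle\big)+\nu\big(\alpha^{12}\alpha^{21}-\alpha^{12}\alpha^{23}-\alpha^{13}\alpha^{21}-\alpha^{13}\alpha^{23}+2\alpha^{13}\alpha^{24}\big).$$

*Proof.* Let $h=1/\mathcal Z_\tau$. Then $\mathcal I(\tau)=\partial_{\tau_1}\partial_{\tau_2}\mathbb E_{\mathbb G}[\mathcal Z_{\tau_1}\mathcal Z_{\tau_2}h]$ at $\tau_1=\tau_2=\tau$. Write $X^a=X_{\tau_a}(\Theta^a)$ for $a=1,2$. A Gaussian shift gives
$$\mathbb E_{\mathbb G}[\mathcal Z_{\tau_1}\mathcal Z_{\tau_2}h]=\sum_{\Theta^1,\Theta^2}\pi(\Theta^1)\pi(\Theta^2)\,e^{\langle X^1,X^2\rangle}\,\mathbb E\,h(X^1+X^2+Z).$$
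Differentiate, using $\nabla h=-h\,\mathbb E[X\mid Y]$ and $\nabla^2h=h\,(2\,\mathbb E[X\mid Y]^{\otimes2}-\mathbb E[X^{\otimes2}\mid Y])$. Undoing the shift gives the formula. ∎

### 2.4 Fisher Information Along the Path

We treat two regimes together.

- In the *sparse regime*, the hypotheses of Theorem 1.1(i) hold, and we set $T=0$.
- In the *linear regime*, $\rho$ and $s=n\lambda^2<1/q(1)$ are fixed, and $T=T(s)$.

Let $\beta=n\lambda^2q(T)$. This equals $n\lambda^2\rho^2=o(1)$ in the sparse regime and $T$ in the linear regime. In both, $\lambda\to0$, $\lambda^2n\rho=O(\log n)$ and $n^{-3}\le\beta\le1-\Omega(1)$.

Call the path *localized* if, for every $\delta>0$,
$$\sup_\tau\,\nu\big(\|R^{12}-T\Pi\|>\delta\big)\le e^{-\Omega(n\rho)}.$$

**Lemma 2.4.** *Suppose the path is localized. For color overlaps $y_1,\dots,y_4$ among replicas $1,\dots,4$, we have $\nu(y_1y_2)=O(\beta)$ and*
$$\nu(y_1y_2y_3y_4)=\nu(y_1y_2)\nu(y_3y_4)+\nu(y_1y_3)\nu(y_2y_4)+\nu(y_1y_4)\nu(y_2y_3)+o(\beta).$$
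*The entries of $W^{12}$ have second moment matrix $\frac{\beta}{1-\tau^2\beta}\mathrm{Id}+o(\beta)$.*

The proof is in Appendix A.1.

**Proposition 2.5.** *If the path is localized, then*
$$\mathcal I(\tau)=\frac{(\ell-1)^2}2\Big(\beta+\frac\beta{(1-\tau^2\beta)^2}\Big)+o(\beta).$$

*Proof.* Summing over $i\le j$ gives
$$2\langle\dot X^1,\dot X^2\rangle=\|W^{12}\|^2+(\ell-1)^2J^{12},$$
$$2\alpha^{ab}=\|U^{ab}\|^2+\tau\|W^{ab}\|^2+(\ell-1)(1+\tau(\ell-1))J^{ab}.$$
Set $w=\beta/(1-\tau^2\beta)$. By (A.1) in the appendix, $\nu(J^{12})=n\lambda^2\nu(\sigma_n^1\sigma_n^2)=\beta+o(\beta)$. So the first term in Lemma 2.3 is $\frac12(\ell-1)^2(w+\beta)+o(\beta)$.

In the second term the coefficients sum to zero and all $\alpha^{ab}$ have the same mean. Each product can therefore be replaced by a covariance. Localization gives $\mathrm{Var}(J^{12})=o(\beta)$. This is immediate in the linear regime. In the sparse regime it follows from $\nu((J^{12})^2)\le\delta\,\nu(J^{12})+n^{-\omega(1)}$ for every $\delta>0$. Color overlaps have fourth moments $O(\beta)$, so every covariance involving $J$ is $o(\beta)$.

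It remains to consider $\mathrm{Cov}(y^2,y'^2)=2\nu(yy')^2+o(\beta)$, where $y$ is an entry of $U^{1b}$ or $W^{1b}$ and $y'$ is an entry of $U^{2c}$ or $W^{2c}$. The colors of each replica can be permuted separately without changing $\nu$, and $\sum_cv_c=0$. Hence $\nu(yy')=0$ unless $y$ and $y'$ come from $W^{12}$ and $W^{21}=(W^{12})^\top$.

The second term is thus $\frac12\tau^2(\ell-1)^2w^2+o(\beta)$. Finally, $w+\tau^2w^2=\beta/(1-\tau^2\beta)^2$. ∎

## 3 Sparse Communities

In this section $K=n\rho$ and $\mathcal L=\log(1/\rho)$.

### 3.1 Lower Bound

#### Localizing the overlap

**Lemma 3.1.** *Under the hypotheses of Theorem 1.1(i), the path is localized for each $2\le\ell\le L$.*

*Proof.* We have $\ell\lambda^2K\le4(1-\varepsilon)^2\mathcal L$. Take $\Theta^1$ to be the truth. Let $B=S^1\cap S^2$ and $j=|B|$. Since $\|R^{12}\|\le\ell\lambda^2j$, it suffices to bound $\nu(j\ge j_0)$ for $j_0=\delta/\lambda^2$ with $\delta>0$ fixed.

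Write $X_B$ for the restriction of $X$ to entries with both indices in $B$. Let $\mathcal G$ be the event that

- every true community has at most $(1+\varepsilon)K/\ell-1$ vertices, and
- $\langle X^2_B,Z\rangle\le c\lambda j\sqrt K$ for every labeling $\Theta^2$.

Under the first condition there are at most $(\ell+1)^{2K}$ vectors $X_B^2$, and $\|X_B^2\|\le\ell\lambda j$. So $\Pr(\mathcal G^c)\le e^{-\Omega(K)}$ for a large constant $c$. Since $\mathbb Q_\tau(\mathcal Z\le z)\le z$ for all $z>0$,
$$\nu(j\ge j_0)\le z+\Pr(\mathcal G^c)+z^{-1}\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{\Theta^2:\,j\ge j_0}\pi(\Theta^2)w_{\Theta^2}\Big].\tag{3.1}$$
On $\mathcal G$, the labelings with a given $j$ have prior mass at most $(2eK\rho/j)^j$.

*Case 1: $j_0\le j<K/(16\ell)$.* We have
$$\mathbb E[w_{\Theta^2}\mid\Theta^1]=e^{\langle X^1,X^2\rangle}\le e^{\ell^2\lambda^2j^2}\le e^{j\mathcal L/4}.$$
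Also $2eK\rho/j\le8e\rho\mathcal L/\delta$. So this value of $j$ contributes at most $e^{-j\mathcal L/2}$ to the expectation in (3.1).

*Case 2: $j\ge K/(16\ell)$.* The nonzero entries of $X^2$ outside $B\times B$ lie outside $S^1\times S^1$. Given $\Theta^1$, their factors in $w_{\Theta^2}$ have mean one and are independent of $\mathcal G$ and of the other factors. On $\mathcal G$, the other factors multiply to at most
$$\exp\big(\tfrac12\|X_B^1\|^2+c\lambda j\sqrt K\big).$$
The quantity $\|X_B^1\|^2$ is convex in $\tau$, and at both endpoints it is at most $(1+\varepsilon)\ell\lambda^2jK/2$. The exponent is therefore at most $(1-\varepsilon)j\mathcal L+O(j\sqrt{\mathcal L})$. The prior mass is at most $(32e\ell\rho)^j$, so this $j$ contributes at most $e^{-\varepsilon j\mathcal L/2}$.

As $j_0\mathcal L\ge\delta K/4$, the expectation in (3.1) is at most $2e^{-\varepsilon\delta K/8}$. Take $z=e^{-\varepsilon\delta K/16}$. ∎

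#### Putting it all together

*Proof of Theorem 1.1(i).* Here $\beta=n\lambda^2\rho^2\le4\rho\mathcal L=o(1)$. For $\ell\ge2$, Lemma 3.1 and Proposition 2.5 give $\mathcal I(\tau)=(\ell-1)^2\beta+o(\beta)$.

Let $N=(\operatorname{tr}Y-n\rho\lambda)/\sqrt n$. Then $\mathbb E_\tau N=\tau(\ell-1)\sqrt\beta$, and $N$ is within $o(1)$ of a standard Gaussian in $L^2$. Since $\mathbb E_\tau[\mathcal S_\tau N]=\partial_\tau\mathbb E_\tau N$,
$$\mathbb E_\tau\big(\mathcal S_\tau-(\ell-1)\sqrt\beta\,N\big)^2=o(\beta).$$
Also $\|N(p_\tau-p_0)\|_1\le\int_0^\tau\mathbb E_u|N\mathcal S_u|\,du=o(1)$. Hence, in $L^1$,
$$p_1-p_0=\int_0^1\mathcal S_\tau p_\tau\,d\tau=(\ell-1)\sqrt\beta\,Np_0+o(\sqrt\beta).$$
This expansion of the density of $\mathbb P_\ell$ is trivially true for $\ell=1$. Subtracting the expansions for $\ell$ and $\ell'$ gives
$$\mathrm{TV}=\tfrac12|\ell-\ell'|\sqrt\beta\,\big(\sqrt{2/\pi}+o(1)\big).$$
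The same expansion shows that the event $\{N>0\}$ attains this value asymptotically. ∎

### 3.2 Upper Bound

*Proof of Theorem 1.1(ii).* Assume $\ell<\ell'=L$ and, by monotonicity, $\lambda=(1+\varepsilon)\lambda_{\rm stat}$. Choose $\delta>0$ with $(1+\varepsilon)(1-\delta^2)\sqrt{1-\delta}>1$, and let $k=\lfloor(1-\delta)K/L\rfloor$. Write $Y(B)$ for the sum of $Y_{ij}$ over $i<j$ in $B$.

The test answers $L$ if some $k$-set $A$ satisfies
$$Y(B)\ge L\lambda\binom{|B|}2-3K^{3/2}\qquad\text{for every }B\subseteq A.\tag{3.2}$$
Under either law, Chernoff and union bounds show that with high probability:

- each community has size $(1+o(1))$ times its mean;
- $|Z(B)|\le3K^{3/2}$ for all $B\subseteq S$;
- $Z(A)\le(1+o(1))k^{3/2}\sqrt{\mathcal L}$ for all $k$-sets $A$.

Under $\mathbb P_L$, any $k$ vertices of one community then satisfy (3.2).

Under $\mathbb P_\ell$, let $A$ be any $k$-set. If $|A\cap S|\ge\delta k$, then $B=A\cap S$ violates (3.2), because its entries have mean at most $(L-1)\lambda$ and $\lambda\sqrt K\to\infty$. Otherwise
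$$Y(A)\le\delta^2L\lambda k^2/2+(1+o(1))k^{3/2}\sqrt{\mathcal L}.$$
Since $L\lambda k^2/2\sim(1+\varepsilon)\sqrt{1-\delta}\,k^{3/2}\sqrt{\mathcal L}$, the set $B=A$ violates (3.2). ∎

## 4 Communities of Linear Size

Now $\rho$ and $s=n\lambda^2$ are fixed.

### 4.1 Lower Bound

#### Localizing the overlap

For positive semidefinite $\ell\times\ell$ matrices $A$ and $H$, define
$$\psi(A)=\mathrm{KL}(A^{1/2}\theta_1+G\,\|\,G),\qquad F_{\tau,H}(A)=\psi\big(D_\tau(A+H)D_\tau\big)-\frac{\|A\|^2}{4s}.$$
Write $F=F_{1,0}$, and $|M|=(M^\top M)^{1/2}$ for a square matrix $M$. The next two lemmas are proved in Appendices A.2 and A.3.

**Lemma 4.1.** *Observe $Y\sim\mathbb Q_\tau$ together with $H^{1/2}\vartheta_i+G_i$ for each $i$. Let $nf_n(H)$ be the divergence of these observations from pure noise. Then $f_n(H)\to\max F_{\tau,H}$. For every $\delta>0$, uniformly in $\tau$,*
$$\nu\big(F_{\tau,H}(|R^{12}|)\le\max F_{\tau,H}-\delta\big)\le e^{-\Omega(n)}.$$

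**Lemma 4.2.** *Let $\ell\ge2$. Then $\max F=\phi_\ell(s)$ and $0<s_\ell\le1/q(1)$. For $s<s_\ell$, the only maximizer of $F$ is $T\Pi$. For all but countably many $s>s_\ell$, the maximizer is unique and positive definite.*

These lemmas show that **the path is localized when $s<s_\ell$**. Indeed, $F_{\tau,0}(A)\le F(D_\tau AD_\tau)$, with equality only if $D_\tau AD_\tau=A$. So $T\Pi$ is the only maximizer of $F_{\tau,0}$ for every $\tau$.

By compactness and Lemma 4.1, both $|R^{12}|$ and $|R^{21}|$ lie in any given neighborhood of $T\Pi$, except with probability $e^{-\Omega(n)}$ uniformly in $\tau$. Then all rows and columns of $R^{12}$ but the first are small. The remaining entry is nonnegative, so it is close to $T$.

#### Constructing the cycle statistics

Set $\kappa_m(\tau)=1+(\ell-1)\tau^m$. Let $\gamma_1(t)=t$, and $\gamma_m(t)=t^m/(2m)$ for $m\ge2$.

**Lemma 4.3.** *Let $s<1/q(1)$. For some values of $t$ arbitrarily close to $T$, there are polynomials $C_1,C_2,\dots$ with the following properties.*

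1. *Each $C_m$ has degree bounded in $n$ and does not depend on $\ell$ or $\tau$.*
2. *$\mathbb E_\tau C_m=c_{m,n}\kappa_m(\tau)$, where $c_{m,n}\to1$ does not depend on $\tau$.*
3. *Under $\mathbb Q_\tau$, the joint moments of the $C_m-\kappa_m(\tau)$ converge, uniformly in $\tau$, to those of independent $N(0,1/\gamma_m(t))$ variables.*

*Proof.* Loops and pairs of parallel edges count as cycles. For a multigraph $\mathsf H$ with $|\mathsf H|$ edges, let
$$N_{\mathsf H}=\lambda^{|\mathsf H|}\sum_{\iota:V(\mathsf H)\hookrightarrow[n]}\ \prod_{i\le j}\mathrm{He}_{\iota(\mathsf H)_{ij}}(Y_{ij}),$$
where $\mathrm{He}_k$ is the monic Hermite polynomial and $\iota(\mathsf H)_{ij}$ is the edge multiplicity.

Put $w(\mathsf H)=\mathbb E\prod_{ij\in\mathsf H}(X_{ij}/\lambda)$. Removing leaves one at a time shows that $w(\mathsf H)=\rho^{|V(\mathsf H)|}$ for a forest without isolated vertices. For a connected unicyclic graph with cycle length $m$, it gives $w(\mathsf H)=\rho^{|V(\mathsf H)|}\kappa_m(\tau)$.

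*Step 1: Joint moments.* By the diagram formula for Hermite polynomials, $\mathbb E_\tau\prod_aN_{\mathsf H_a}$ is a sum over *gluings*. A gluing identifies some vertices, never two from the same $\mathsf H_a$. It then pairs off some edges that come from different graphs and have the same endpoints.

Let $\mathsf G$ be the resulting multigraph, with each pair merged into one edge, and let $\mathsf G^\circ$ consist of the unpaired edges. The gluing contributes
$$(n)_{|V(\mathsf G)|}\,(s/n)^{|\mathsf G|}\,w(\mathsf G^\circ),$$
where $(n)_k$ is the falling factorial.

Suppose every $\mathsf H_a$ is connected and unicyclic. Then every component of $\mathsf G$ contains a cycle, so the contribution is $O(1/n)$ unless all components are unicyclic. In a unicyclic component the cycles of the participating graphs coincide. Each edge of $\mathsf G$ comes from at most two graphs, so at most two graphs participate. The limiting moments are therefore Gaussian. The covariance comes from gluing two graphs along their cycles, and in such a gluing $\mathsf G^\circ$ is a forest.

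*Step 2: Decorated cycles.* For rooted trees $\mathsf f,\mathsf f'$ define
$$\mu(\mathsf f)=s^{|\mathsf f|}\rho^{|\mathsf f|+1},\qquad\chi(\mathsf f,\mathsf f')=\sum s^{|\mathsf G|}w(\mathsf G^\circ),$$
where the sum is over gluings that identify the roots and produce a tree. Extend $\mu$ linearly and $\chi$ bilinearly.

Fix a linear combination $\mathsf f$ with $\mu=\mu(\mathsf f)>0$ and $\chi=\chi(\mathsf f,\mathsf f)>0$. Attach $\mathsf f$ at every vertex of an $m$-cycle, expand multilinearly in the $N_{\mathsf H}$, and divide by $(s\mu)^m$. Call the result $C_m$. Properties 1 and 2 hold.

Two $m$-cycles can be glued in $2m$ ways when $m\ge2$, and in one way when $m=1$. Each way contributes $(s\chi)^m/(s\mu)^{2m}$ to the limiting variance. Cycles of different lengths cannot be glued. So property 3 holds with $t=t(\mathsf f)=s\mu^2/\chi$.

*Step 3: Approaching $T$.* A single vertex has $t=s\rho^2=s\,q(0)$. Given $\mathsf f$, let $\mathsf f_k$ be a new root with $k$ children, each carrying $\mathsf f$. In a gluing that produces a tree, two vertices are identified only if their paths to the root are paired edge by edge. Hence
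$$\mu(\mathsf f_k)=\rho(s\mu)^k,\qquad\chi(\mathsf f_k,\mathsf f_{k'})=\sum_j\binom kj\binom{k'}jj!\,(s\chi)^j\,\mathbb E(s\mu\sigma_1)^{k+k'-2j}.$$
These equal $\mathbb E[\sigma_1h_k(y)]$ and $\mathbb E[h_k(y)h_{k'}(y)]$, where $y=s\mu\sigma_1+\sqrt{s\chi}\,G$ and $h_k$ is the monic Hermite polynomial for variance $s\chi$.

The observation $y$ has signal-to-noise ratio $t(\mathsf f)$. Polynomials are dense in $L^2$ of its law, which is a finite Gaussian mixture. Approximating $\mathbb E[\sigma_1\mid y]$ therefore gives a combination $\mathsf f'$ of the $\mathsf f_k$ whose $\mu$ and $\chi$ are both arbitrarily close to $q(t(\mathsf f))$. Thus $t(\mathsf f')$ is arbitrarily close to $s\,q(t(\mathsf f))$. Finitely many iterations bring $t$ as close to $T$ as we wish. ∎

#### Putting it all together

*Proof of Theorem 1.2(i).* Suppose first that $\ell\ge2$. The path is localized and $T<1$, so Proposition 2.5 gives
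$$\mathcal I(\tau)\to\frac{(\ell-1)^2}2\Big(T+\frac T{(1-\tau^2T)^2}\Big)=\sum_{m\ge1}\gamma_m(T)\,\dot\kappa_m(\tau)^2.\tag{4.1}$$
The right side is exactly the information carried by the cycle statistics.

Take $t\le(1+T)/2$ and $C_m$ from Lemma 4.3, fix $m_0$, and set
$$\Lambda_\tau=\sum_{m\le m_0}\gamma_m(t)\Big[(\kappa_m(\tau)-1)(C_m-1)-\tfrac12(\kappa_m(\tau)-1)^2\Big].$$
Then $\dot\Lambda_\tau=\sum_{m\le m_0}\gamma_m(t)\dot\kappa_m(C_m-\kappa_m)$. We have $\mathbb E_\tau\mathcal S_\tau=0$ and $\mathbb E_\tau[\mathcal S_\tau C_m]=c_{m,n}\dot\kappa_m$. So $\mathbb E_\tau[\mathcal S_\tau\dot\Lambda_\tau]$ and $\mathbb E_\tau\dot\Lambda_\tau^2$ both tend to $\sum_{m\le m_0}\gamma_m(t)\dot\kappa_m^2$. By (4.1),
$$\mathbb E_\tau(\mathcal S_\tau-\dot\Lambda_\tau)^2\to\sum_{m\ge1}\gamma_m(T)\dot\kappa_m^2-\sum_{m\le m_0}\gamma_m(t)\dot\kappa_m^2 .$$
This is uniformly small when $m_0$ is large and $t$ is close to $T$.

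Under $\mathbb Q_0$ and $\mathbb Q_1$, the expectation of $\sup_\tau|\Lambda_\tau|$ is at most $\sum_m(\ell\sqrt{\gamma_m(t)}+2\ell^2\gamma_m(t))+o(1)$. This sum is bounded independently of $m_0$ and $t$, so Proposition 2.1 applies.

The same argument applies to $\ell'$, and there is nothing to prove for a count equal to $1$. Hence $\mathbb P_\ell$ and $\mathbb P_{\ell'}$ are both mutually contiguous with $\mathbb P_1$. Subtracting the two expansions gives
$$\log\frac{d\mathbb P_{\ell'}}{d\mathbb P_\ell}-(\ell'-\ell)\sum_{m\le m_0}\gamma_m(t)\Big(C_m-\frac{\ell+\ell'}2\Big)\to0$$
in probability as $n\to\infty$ and then $m_0\to\infty$, $t\to T$. This holds under $\mathbb P_1$, and by contiguity under both hypotheses.

By Lemma 4.3, the subtracted polynomial tends in law to $N(\mp\mathcal V'/2,\mathcal V')$ under the two hypotheses, where $\mathcal V'=(\ell-\ell')^2\sum_{m\le m_0}\gamma_m(t)$. Since $\mathcal V'\to\mathcal V$, the limit law follows. The sign of this polynomial is the claimed test. ∎

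### 4.2 Upper Bound

*Proof of Theorem 1.2(ii).* Assume $\ell<\ell'=L$.

*Case 1: $s>s_L$.* By Lemma 4.2, choose $a\in(0,1)$ so that at signal strength $as$ the $L$-community potential has a unique, positive definite maximizer. With an independent copy $Z'$ of $Z$, form
$$Y'=\sqrt a\,Y+\sqrt{1-a}\,Z',\qquad Y''=\sqrt{1-a}\,Y-\sqrt a\,Z'.$$
These two matrices have independent noise.

Draw a labeling from the $L$-community posterior given $Y'$, and let $\boldsymbol\theta$ be the $n\times L$ matrix of its vectors $\theta_i$. Let $\boldsymbol\theta^0$ be the corresponding matrix for the truth, so that $\mathbb E[Y\mid\Theta]=\lambda\boldsymbol\theta^0(\boldsymbol\theta^0)^\top$. With $R=\lambda^2\boldsymbol\theta^\top\boldsymbol\theta^0$, under either hypothesis
$$\lambda^3\boldsymbol\theta^\top Y''\boldsymbol\theta=\sqrt{1-a}\,RR^\top+O_P(n^{-1/2}).$$
Under $\mathbb P_L$, Lemma 4.1 bounds the least eigenvalue of $RR^\top$ away from zero with high probability. Under $\mathbb P_\ell$, this matrix has rank at most $\ell<L$. Thresholding the least eigenvalue of the left side gives a strong test.

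*Case 2: $s_\ell<s\le s_L$.* By monotonicity we may assume $s<s_L$. Case 1 gives a strong test between $\mathbb P_\ell$ and $\mathbb P_1$. By part (i), $\mathbb P_L$ is contiguous to $\mathbb P_1$, so the same test separates $\mathbb P_\ell$ from $\mathbb P_L$. ∎

**Remark 4.4.** The two theorems imply that $s_\ell\sim4\log(1/\rho)/(\ell\rho)$ as $\rho\to0$, for each $\ell\ge2$. To see this, test $1$ against $\ell$ and let $\rho$ decrease slowly enough with $n$ that Theorem 1.2 still applies. A smaller $s_\ell$ would contradict Theorem 1.1(i). A larger one would contradict Theorem 1.1(ii), because $T\le se\rho^2\to0$ at this scale. So the dependence on the counts persists for small fixed $\rho$.

## References

[BLM15] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[BI13] C. Butucea, Yu. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli*, 2013.

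[EK18] A. El Alaoui, F. Krzakala. Estimation in the spiked Wigner model: a short proof of the replica formula. *ISIT*, 2018.

[EKJ20] A. El Alaoui, F. Krzakala, M. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.*, 2020.

[FJSW26] D. Fu, C. Jones, Y. Sohn, A. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[HWX17] B. Hajek, Y. Wu, J. Xu. Information limits for recovering a hidden community. *IEEE Trans. Inform. Theory*, 2017.

[Jan95] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.

[JKLW23] J. Jin, Z. T. Ke, S. Luo, M. Wang. Optimal estimation of the number of network communities. *J. Amer. Statist. Assoc.*, 2023.

[JCL20] J. H. Jung, H. W. Chung, J. O. Lee. Weak detection in the spiked Wigner model with general rank. Preprint, 2020.

[LM19] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields*, 2019.

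[Li26] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988.

[MW25] A. Montanari, A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields*, 2025.

[MNS15] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[MSS24] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.

[RMV19] G. Reeves, V. Mayya, A. Volfovsky. The geometry of community detection via the MMSE matrix. *ISIT*, 2019.

[RW94] R. Robinson, N. Wormald. Almost all regular graphs are Hamiltonian. *Random Structures Algorithms*, 1994.

[RSWY23] C. Rush, F. Skerman, A. Wein, D. Yang. Is it easier to count communities than find them? *ITCS*, 2023.

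[SGSW26] A. Skeja, D. Gutiérrez Espinoza, F. Skerman, A. Wein. Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

[Tal11] M. Talagrand. *Mean Field Models for Spin Glasses*, Vol. I. Springer, 2011.

## A Proof of Technical Lemmas

### A.1 Proof of Lemma 2.4

A subscript $-$ on an overlap means that the summand $i=n$ is omitted.

**Step 1: Removing a vertex.** We deform the observation in two stages. In each, a parameter $r$ runs from $1$ to $0$.

In the first stage, the entries $(i,n)$ with $i<n$ have mean $\lambda(\sigma_i\sigma_n+r\tau\langle\xi_i,\xi_n\rangle)$. Then
$$\Gamma_r^{ab}-\Gamma_0^{ab}=\lambda\Big[r\tau\sigma_n^b\langle\xi_n^a,U_-^{ab}\rangle+r\tau\sigma_n^a\langle\xi_n^b,U_-^{ba}\rangle+r^2\tau^2(\xi_n^a)^\top W_-^{ab}\xi_n^b\Big].$$
Let $\Delta^{ab}$ be this expression at $r=1$, and let $\nu^\circ$ be the replica average at $r=0$. At that point the observation does not depend on the color of vertex $n$.

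In the second stage, we multiply the remaining means in row $n$, including the diagonal, by $\sqrt r$. We also add the observation $\sqrt{(1-r)T}\,\sigma_n+G$. Here $\dot\Gamma_r^{ab}=\sigma_n^a\sigma_n^b(J_-^{ab}-T+O(\lambda^2))$.

Let $\nu^*$ be the final replica average. Under $\nu^*$, the labels of vertex $n$ are independent of all other labels, and $\nu^*(\sigma_n^1\cdots\sigma_n^j)=q_j:=\mathbb E\,\eta_T^j$. Given the $\sigma_n^a$, the colors of vertex $n$ are independent and uniform. Note that $n\lambda^2q_2=\beta$.

In both stages, $|\dot\Gamma_r^{ab}|=O(\|R^{ab}-T\Pi\|+\lambda^2)$. Each replica has the prior law, so $|S^a|\le2n\rho$ except with probability $n^{-\omega(1)}$. On that event $|\dot\Gamma_r^{ab}|=O(\log n)$. Lemma 2.2 and Grönwall's inequality now show that an event of $\nu$-probability $n^{-\omega(1)}$ keeps probability $n^{-\omega(1)}$ throughout both stages.

By localization, $|\dot\Gamma_r^{ab}|=o(1)$ outside such an event. Apply Lemma 2.2 again, first to $|f|$ and then to $f$. For every $f$ of boundedly many replicas with $|f|\le n^{O(1)}$, we obtain throughout both stages
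$$\nu_r(f)=\nu^*(f)+o(1)\,\nu^*(|f|)+n^{-\omega(1)}.\tag{A.1}$$

**Step 2: A recursion for moments.** Let $g=y^{(1)}\cdots y^{(d)}$, with $d\in\{1,3\}$, be a product of color overlaps among replicas $1,\dots,4$. Let $y=\lambda\sum_iy_i$ be an entry of $U^{ab}$ or $W^{ab}$, with $a\le4$ and $b\le5$. Let $M$ be one plus the largest fourth moment of a color overlap under $\nu$. We write $\approx$ for equality up to $o(\beta M)$.

By (A.1) and Hölder's inequality, a product of at most four color overlaps has absolute mean $O(M)$ under both $\nu$ and $\nu^*$. Its mean changes by $o(M)$ if we exchange $\nu$ and $\nu^*$, or add the subscript $-$. Also $|y_n|=O(\sigma_n^a\sigma_n^b)$.

By symmetry among the vertices,
$$\nu(yg)=n\lambda\,\nu\big(y_n(g-g_-)\big)+n\lambda\,\nu(y_ng_-).$$
Expand $g-g_-$ in powers of $\lambda$ and apply (A.1) to each term. Terms of order at least two contribute $O(\lambda\beta M)$. So the first summand is
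$$\approx\ \Sigma(y):=\sum_{j\le d}n\lambda^2\,\nu^*\big(y_ny_n^{(j)}\big)\,\nu\Big(\prod_{i\ne j}y^{(i)}\Big).$$

For the second summand, $\nu^\circ(y_ng_-)=0$, because the color of vertex $n$ in replica $a$ averages out. Integrate Lemma 2.2 over the first stage and apply (A.1) to the integrand. This gives
$$n\lambda\,\nu(y_ng_-)\approx n\lambda\,\nu^*(y_ng_-\,\mathcal D_5\Delta).$$
A term of $\mathcal D_5\Delta$ survives only if it contains $\xi_n$ from exactly the same replicas as $y_n$.

If $y$ is an entry of $W^{ab}$, only the last term of $\Delta^{ab}$ survives. Hence
$$\nu(yg)\approx\Sigma(y)+\tau^2\beta\,\nu(yg).\tag{A.2}$$

Now fix $a$ and a coordinate $p$. Put $u_b=\nu(U_p^{ab}g)$ and $\Sigma_b=\Sigma(U_p^{ab})$. The surviving terms are those containing $\sigma_n^c\langle\xi_n^a,U_-^{ac}\rangle$. They carry the factor $q_2$ if $c=b$, and $q_3$ otherwise. Since $u_6=u_5$,
$$u_b\approx\Sigma_b+\beta_1u_b+\beta_2\bar u,\qquad\bar u=\sum_{c\le4,\,c\ne a}u_c-3u_5.\tag{A.3}$$
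Here $\beta_1=\tau n\lambda^2(q_2-q_3)$ and $\beta_2=\tau n\lambda^2q_3$ both lie in $[0,\beta]$.

**Step 3: Solving the recursion.** The coefficients defining $\bar u$ sum to zero. Taking the same combination of the equations (A.3) gives $(1-\beta_1)\bar u\approx\bar\Sigma$, where $\bar\Sigma$ is that combination of the $\Sigma_b$. Therefore
$$u_b\approx\frac{\Sigma_b}{1-\beta_1}+\frac{\beta_2\bar\Sigma}{(1-\beta_1)^2}.$$
Together with (A.2), this shows that
$$\nu(yg)\approx\sum_{j\le d}c(y,y^{(j)})\,\nu\Big(\prod_{i\ne j}y^{(i)}\Big),$$
with coefficients $c(y,y')=O(\beta)$ that do not depend on $g$.

Taking $g=y^3$ gives $M\le1+O(\sqrt M)+o(M)$, so $M=O(1)$. Then $d=1$ gives $\nu(yy')=c(y,y')+o(\beta)$, and $d=3$ gives the fourth moment formula. For entries $y,y'$ of $W^{12}$ we have $n\lambda^2\nu^*(y_ny_n')=\beta\,\mathbf 1\{y=y'\}$, so (A.2) gives the last claim. ∎

### A.2 Proof of Lemma 4.1

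Let $\Theta^0$ be the truth. Fix an $\ell\times\ell$ matrix $M$ with polar decomposition $M=AO$, where $A\succeq0$ and $O$ is orthogonal. Then $O^\top AO=|M|$.

For $r\in[0,1]$, give a labeling $\Theta$ the weight $\pi(\Theta)$, times the likelihood ratio of the side observations, times the exponential of
$$\sqrt r\langle X,Z\rangle+r\langle X,X^0\rangle-\frac r2\|X\|^2+\sum_i\Big[\sqrt{1-r}\,\langle A^{1/2}\vartheta_i,G_i'\rangle+(1-r)\Big(\vartheta_i^\top M\vartheta_i^0-\frac12\vartheta_i^\top A\vartheta_i\Big)\Big].$$
The $G_i'$ are fresh standard Gaussians.

Sum these weights over a nonempty set of labelings, which may depend on $\Theta^0$. Let $n\varphi(r)$ be the expected logarithm of the sum given $\Theta^0$. We have $\langle X^a,X^b\rangle=\frac n{2s}\|R^{ab}\|^2+O(1)$. Gaussian integration by parts gives
$$\varphi'(r)=\frac{\mathbb E\|R^{10}-M\|^2}{2s}-\frac{\mathbb E\|R^{12}-A\|^2}{4s}-\frac{\|M\|^2}{4s}+O(1/n),\tag{A.4}$$
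where labelings $1$ and $2$ are drawn according to the weights.

For the unrestricted sum, $\varphi(0)$ is an average of bounded i.i.d. functions of the $\Theta_i^0$. Its mean is the expected log-likelihood ratio, against noise, of the model $(A^{1/2}\vartheta+G',H^{1/2}\vartheta+G)$. The data in this expectation are $(A^{1/2}O\vartheta^0+G',H^{1/2}\vartheta^0+G)$. Since divergences are nonnegative, the mean can only increase if we use the true model of the data. Thus
$$\mathbb E\varphi(0)\le\psi\big(D_\tau(|M|+H)D_\tau\big),$$
with equality when $O=\mathrm{Id}$.

*Lower bound.* Take $M=A$ and sum over all labelings. The weights then define a posterior, so $R^{10}$ and $R^{12}$ have the same law after averaging over $\Theta^0$. By (A.4), $f_n(H)\ge F_{\tau,H}(A)-O(1/n)$ for every $A\succeq0$.

*Upper bound.* Restrict to $\|R^{10}-M\|\le\delta'$, and drop the restriction at $r=0$. Given $\Theta^0$, the restricted log-partition function at $r=1$ is $O(\sqrt n)$-Lipschitz in the Gaussian variables. Combine (A.4), Hoeffding's inequality and Gaussian concentration. Except with probability $e^{-\Omega(n)}$, that log-partition function is at most
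$$n\big(F_{\tau,H}(|M|)+O(\delta')\big).$$
This is also true when the restricted set is empty.

The full $n^{-1}\log\mathcal Z$ concentrates exponentially around $f_n(H)$, because its conditional mean changes by $O(1/n)$ when one true label changes. Cover the bounded range of $R^{10}$ by finitely many balls of radius $\delta'$. The function $F_{\tau,H}(|M|)$ is uniformly continuous in $(\tau,M)$ there. Both claims follow by taking $\delta'$ small. ∎

### A.3 Proof of Lemma 4.2

By Lemma 2.2, $\nabla\psi(A)=\frac12\mathbb E[\hat\theta\hat\theta^\top]$, where $\hat\theta$ is the posterior mean of $\theta_1$. The same lemma shows that this gradient is Lipschitz. It is also monotone in the semidefinite order, since increasing $A$ amounts to adding an independent observation. The same formula and monotonicity hold for $\nabla f_n(H)$, where we take $\tau=1$.

Let $\mathcal T=2s\nabla\psi$. Maximizers of $F$ exist because $\psi$ grows at most linearly. The derivative of $F$ at $A$ in the feasible direction $\mathcal T(A)-A$ is $\|\mathcal T(A)-A\|^2/(2s)$. So every maximizer is a fixed point of $\mathcal T$. Note also that $\mathcal T(t\Pi)=s\,q(t)\Pi$.

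**Step 1: There is a largest maximizer, of the form $\mathrm{diag}(t,u\,\mathrm{Id})$.** For $h>0$, let $\bar A_h$ be a subsequential limit of $2s\nabla f_n(h\,\mathrm{Id})$. It commutes with all permutations of the colors, so it has the stated form.

Let $f=\lim f_n$. For any maximizer $A$ and any $0\preceq B\preceq\mathrm{Id}$, monotonicity and Lemma 4.1 give
$$\frac{h\langle B,\bar A_h\rangle}{2s}\ge f(hB)-f(0)\ge\psi(A+hB)-\psi(A)\ge\frac{h\langle B,A\rangle}{2s}.$$
Hence $\bar A_h\succeq A$. Next, let $A_h$ maximize $F_{1,2h\,\mathrm{Id}}$. In the same way,
$$\frac{h\operatorname{tr}\bar A_h}{2s}\le f(2h\,\mathrm{Id})-f(h\,\mathrm{Id})\le h\operatorname{tr}\nabla\psi(A_h+2h\,\mathrm{Id}).$$
Along a sequence $h\to0$, we have $\bar A_h\to\bar A$ and $A_h\to A_0$, where $A_0$ maximizes $F$. Then $\bar A\succeq A_0$ and $\operatorname{tr}\bar A\le\operatorname{tr}\mathcal T(A_0)=\operatorname{tr}A_0$. So $\bar A=A_0$ is a maximizer that dominates all others. In particular $\max F=\phi_\ell(s)$.

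The function $\phi_\ell$ is convex in $1/s$, and each maximizer $A$ gives the subgradient $-\|A\|^2/4$. Outside a countable set of $s$, all maximizers therefore have the same norm. Since $0\preceq A\preceq\bar A$, they then all equal $\bar A$.

**Step 2: Below the threshold.** For $s\le1/q(1)$ let $\phi_*(s)=F(T(s)\Pi)$. Then $\phi_*\le\phi_1\le\phi_\ell$, and $\phi_*'(s)=T^2/(4s^2)$ by stationarity.

Every maximizer satisfies $A=\mathcal T^k(A)\succeq\mathcal T^k(0)$, and $\mathcal T^k(0)\to T\Pi$. So $\|A\|\ge T$, with equality only for $A=T\Pi$. The right derivative of $\phi_\ell-\phi_*$ is at least $(\|A\|^2-T^2)/(4s^2)$. It is therefore nonnegative, and it is positive whenever there is a maximizer other than $T\Pi$.

For small $s$ the map $\mathcal T$ is a contraction, so $\phi_\ell=\phi_*$ there. Define
$$s^\circ=\sup\{s\le1/q(1):\phi_\ell(s)=\phi_*(s)\}>0.$$
Then $\phi_\ell=\phi_1=\phi_*$ on $(0,s^\circ]$, and $T\Pi$ is the only maximizer for $s<s^\circ$.

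**Step 3: Above the threshold.** Let $s>s^\circ$, and suppose that some $t\Pi$ is a maximizer. Then $t=s\,q(t)$. If $t\le1$, then $s\le1/q(1)$ and $t=T(s)$, which contradicts the definition of $s^\circ$. So $t>1$.

Consider the channel $\mathrm{diag}(t,u\,\mathrm{Id})$ and the statistic $\zeta=\eta_t\cdot(\sqrt u\,\xi_1+G)$, where $\eta_t$ is computed from the first coordinate. We have
$$\mathbb E\langle\xi_1,\zeta\rangle=(\ell-1)\sqrt u\,q(t),\qquad\mathbb E\|\zeta\|^2\le(\ell-1)(1+u)q(t).$$
By Cauchy–Schwarz, the posterior mean $\hat\xi$ satisfies $\mathbb E\|\hat\xi\|^2\ge(\ell-1)u\,q(t)/(1+u)$. Hence, for $0<u<t-1$,
$$\partial_uF\big(\mathrm{diag}(t,u\,\mathrm{Id})\big)\ge\frac{(\ell-1)u}{2s}\Big(\frac t{1+u}-1\Big)>0.$$
This contradicts maximality.

So no multiple of $\Pi$ is a maximizer. It follows that $\phi_\ell(s)>\phi_1(s)$, which proves $s_\ell=s^\circ$. It also follows that $\bar A$ has $u>0$. Since $\bar A\succeq\mathcal T(0)=s\rho^2\Pi$, it has $t>0$ as well, and is positive definite. ∎
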